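# Never Losing to the Guiding Policy Can Force Maximal Regret: Limits of Deterministic Terminal Ingredients in Finite-Forecast Economic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy-guided model predictive control uses terminal ingredients to certify that the closed loop costs no more than a given policy. We ask whether any terminal ingredients can keep this certificate and also guarantee an improvement when the policy is poor. Stage costs are undiscounted, vary arbitrarily in $[0,1]$, and are known $N$ steps ahead. Terminal costs and constraints are chosen by any deterministic rule, and the optimal control problem is solved exactly at every step. On a four-state system, for every $N\ge2$, zero worst-case average excess over the policy forces worst-case average regret one, the largest possible value. With $M$ states, for $M$ between order $\log^2N$ and $N/9$, the regret stays above an absolute constant unless an excess of order $M/N$ is tolerated. This order is sharp. The forecast is not the obstacle: a multi-step controller with the same information has no excess and average regret at most $2/N$.

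## I. Introduction

Economic model predictive control (MPC) offers two kinds of performance guarantee. The first compares the closed loop with a known mode of operation and holds for any horizon. The second compares it with optimal operation and improves as the horizon grows. One would like a single controller to have both.

Guarantees of the first kind are usually obtained from terminal ingredients. The benchmark is a steady state or periodic orbit in [3], a time-varying trajectory in [4], and a base policy in rollout [5]. Msaad and McAllister [1] propose policy-guided MPC (PG-MPC), which centers a terminal ball of radius $\tau$ and a norm penalty of weight $\rho$ on a rollout of the policy. Without discounting, its excess over the policy is at most $\max\{0,(L-\rho)\tau\}$ per step, where $L$ is a Lipschitz constant of the policy's value function. They suggest placing more information in the terminal cost, and extend the zero-excess guarantee to a larger class of terminal costs in [2]. These bounds do not say how much is gained over the policy.

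Guarantees of the second kind are known under turnpike [6], [7] or ergodicity [8] assumptions. Müller and Grüne [9] show that MPC without terminal ingredients can postpone a profitable move forever. Multi-step implementation [9] and linear discounting [10] repair this for periodic operation. Lin *et al.* [11] give time-varying problems on which standard receding horizon control does not benefit from longer forecasts. Merlis [12] proves a lower bound for a restricted class of terminal values, using random rewards and exponentially many states. Conflicts between two benchmarks have also been studied in online learning [13], where they arise from a lack of information.

We show that the two guarantees can conflict because of the terminal-ingredient form itself. Our lower bounds cover every deterministic rule for choosing these ingredients, for undiscounted, adversarial costs and exact optimization. There are three contributions:

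1. On four states, zero average excess forces maximal average regret for every $N\ge2$ (Theorem 1). The non-averaged version also holds when the MPC dynamics and stage costs form a linear program (Corollary 1).
2. For $42\lceil\log_2N\rceil^2\le M\le N/9$, small regret requires an average excess of order $M/N$. With only $4m+1$ states, it requires order $N^{-1-1/m}$ (Theorem 2).
3. Two short upper bounds show that the order $M/N$ is sharp, and that the conflict disappears outside this class of controllers (Propositions 1 and 2).

## II. MPC with Arbitrary Terminal Ingredients

### A. Problem formulation

Consider the system
$$x^+=u,\qquad x,u\in\mathbb X=\{0,\dots,M-1\},\qquad x(0)=0,$$
with guiding policy $\pi\equiv0$. An *instance* of length $T$ is a sequence of stage costs $\ell_k:\mathbb X\times\mathbb X\to[0,1]$ that vanish for $k\ge T$. Let $J_\pi$ be the total cost of the policy and $J_*$ the least total cost of any trajectory.

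### B. Terminal designs

**Definition 1 (Terminal design).** A terminal design with horizon $N$ is a deterministic rule of the following form. At time $k$, knowing $T$ and $\ell_0,\dots,\ell_{k+N-1}$, it selects a function $V_k:\mathbb X\to\mathbb R\cup\{\infty\}$, not identically infinite, and a minimizer of
$$\sum_{i=0}^{N-1}\ell_{k+i}(y_i,y_{i+1})+V_k(y_N),\qquad y_0=x(k).\tag{1}$$
It then applies $u(k)=y_1$.

Infinite values of $V_k$ encode terminal constraints. Memory, computation and tie-breaking are unrestricted. With $J_\kappa$ the closed-loop cost, define the worst-case *excess* and *regret* over instances of length $T$, and their averages:
$$E_T=\sup(J_\kappa-J_\pi),\qquad R_T=\sup(J_\kappa-J_*),$$
$$d=\limsup_{T\to\infty}E_T/T,\qquad r=\limsup_{T\to\infty}R_T/T.$$
We always have $0\le d\le r\le1$.

Appending time to the state puts this problem in the setting of [1]. PG-MPC is a terminal design, and [1, Thm. 1] gives $E_T=0$ when $\tau=0$ or $\rho\ge L$. Rollout with the exact value function of $\pi$ as terminal cost is also covered, since it is the design with horizon $N+1$ and terminal constraint $y_{N+1}=0$.

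### C. Episodes

We build instances from layered graphs. An *episode* has at most $M$ nodes at each time, and a single node at its first and last times. Stage $k$ assigns a cost to every edge from time $k$ to time $k+1$. One path, the *guide*, is distinguished.

Suppose the costs of each stage lie in an interval of length one. To obtain an instance, concatenate episodes, shift each stage into $[0,1]$, and pad with zeros. At each time, map $\mathbb X$ onto the nodes so that $0$ maps to the guide. The shifts change no minimizer, excess or regret.

A path is *cheapest* if no path with the same endpoints costs less. Prefixes of cheapest paths are cheapest. We use three observations.

- By (1), every move of the controller is the first edge of a cheapest $N$-edge path.
- The state $x(k)$ is determined by the stages up to $k+N-2$. Hence stage $k+N-1$ may be chosen as a function of $x(k)$.
- Excess and regret add over episodes, and the regret of each episode is nonnegative.

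The constructions contain a small parameter $\eta>0$ that breaks ties. We write $o(1)$ for terms that vanish as $\eta\to0$ with all other parameters, including $T$, fixed.

## III. Closed-Loop Limitations

### A. Four states

Let $N\ge2$, $0<\varepsilon<1/(N+1)$ and $\sigma=1-(N+1)\varepsilon$. The nodes are $\alpha_0,\alpha_1,\beta_0,\beta_1$, with only $\alpha_0$ present at time $0$. Stage $k$ has the following costs, which lie in $[-\varepsilon,1-\varepsilon]$ for small $\eta$.

| Edge | Cost |
|---|---|
| $\alpha_j\to\alpha_j$ and $\beta_j\to\alpha_j$ | $0$ |
| $\alpha_j\to\alpha_{1-j}$ (a *switch*) | $\sigma+k\eta$ |
| $\alpha_j\to\beta_j$ | $(N-2)\varepsilon-\eta$ |
| $\beta_j\to\beta_j$ | $-\varepsilon$ |
| any other edge | $1-\varepsilon$ |

The guide stays at $\alpha_0$ until time $N-1$ and switches at every stage from then on. Let $h$ be the path that switches at every stage from time $0$.

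Moving to $\beta_j$ is an investment that pays only if it is held for the whole horizon. It prevents the controller from standing still, and it is slightly unsafe relative to the guide.

**Lemma 1.** *Consider an $N$-edge path that starts on $h$.*

*(a) If it is cheapest, its first edge is not a loop.*

*(b) Add $1$ to its cost if it does not end on the guide. The result is at least $\sigma-o(1)$, and at least $\sigma+\varepsilon-o(1)$ if the path visits $\beta_0$ or $\beta_1$.*

*Proof.* Let the path start at $\alpha_j$. At its final time the guide is at $\alpha_{1-j}$.

(a) The constant path costs $0$, whereas $\alpha_j,\beta_j,\dots,\beta_j,\alpha_j$ costs $-\eta$. Any other path that starts with a loop contains a segment $\alpha_j,\alpha_j,y$ with $y\ne\alpha_j$. Replacing it by $\alpha_j,y,y$ saves $\eta$ if $y=\alpha_{1-j}$, and $\varepsilon$ otherwise.

(b) There are at most $N-1$ loops at $\beta$-nodes. If the path pays the added charge or uses an edge from the last row, the total is therefore at least $1-N\varepsilon-o(1)=\sigma+\varepsilon-o(1)$. Otherwise it ends at $\alpha_{1-j}$ and contains a switch. Each stay at a $\beta$-node then has an entering edge, a leaving edge and at most $N-3$ loops, so it costs at least $\varepsilon-\eta$. ∎

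**Theorem 1 (Zero excess forces maximal regret).** *Let $M\ge4$ and $N\ge2$. For every terminal design:*

*(a) if $E_T=0$, then $R_T\ge T-N-1$;*

*(b) if $d=0$, then $r=1$.*

*Proof.* Fix an integer $K$ with $K\sigma>1$ and present the stages above. Let $t$ be the first stage below $K$ at which the controller leaves $h$, or $t=K-1$ if there is none. Close the episode at stage $t+N$ with edges to a single node. These cost $0$ from the guide and $1$ from every other node. This stage is first seen at time $t+1$, so it may depend on the move at stage $t$. The episode has at most $K+N$ stages.

The guide pays $(t+1)\sigma+o(1)$, and staying at $\alpha_0$ costs at most $1$. The controller pays at least $t\sigma$ before time $t$, and Lemma 1(b) bounds the rest.

- If it left $h$, it moved to a $\beta$-node by Lemma 1(a). Its excess is at least $\varepsilon-o(1)$.
- Otherwise its excess is at least $-o(1)$ and its regret is at least $K\sigma-1-o(1)$.

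Concatenating episodes and letting $\eta\to0$ gives
$$\frac{R_T}{K\sigma-1}+\frac{E_T}{\varepsilon}\ge\left\lfloor\frac{T}{K+N}\right\rfloor.\tag{2}$$
For (a), we may assume $T\ge N+2$. Take $K=T-N$ and let $\varepsilon\to0$. For (b), dividing (2) by $T$ gives $r\ge(K\sigma-1)/(K+N)$. Let $K\to\infty$ and then $\varepsilon\to0$. ∎

On these instances the controller gains at most $o(1)$ over the policy, although the optimum avoids nearly all of the policy's cost.

Part (a) survives convexification. In the *relaxed system*, $x$ and $u$ are probability vectors on four modes and $x^+=u$. The stage cost is the transport cost
$$\min\Big\{\sum_{i,j}\ell_k(i,j)w_{ij}\ :\ w\ge0,\ \sum_jw_{ij}=x_i,\ \sum_iw_{ij}=u_j\Big\}.$$
The initial state and the policy put all mass on mode $0$. Apart from $V_k$, problem (1) is now a linear program with time-varying prices.

**Corollary 1 (Linear programs).** *For the relaxed system and $N\ge2$, every terminal design with $E_T=0$ has $R_T\ge T-N-1$.*

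*Proof.* Take $K=T-N\ge2$. For $t<K$, let $I_t$ be the single episode closed at stage $t+N$, padded to length $T$. Through stage $t$, the closed loops on $I_t$ and $I_{K-1}$ coincide.

Chaining optimal flows represents the closed loop as a random path with expected cost $J_\kappa$. A minimizer of (1) is likewise a mixture of paths. Each of these is cheapest, since rerouting it would otherwise lower the cost without changing the terminal state. Thus no mass on $h$ takes a loop at stages $0,\dots,t$.

Let $\mu_t$ be the probability of first leaving $h$ at stage $t$. Every path has excess at least $-T$. Applying Lemma 1(b) on $I_t$ gives
$$0\ge J_\kappa-J_\pi\ge\varepsilon\mu_t-T\sum_{t'<t}\mu_{t'}-o(1).$$
By induction, every $\mu_t$ is $o(1)$. The regret on $I_{K-1}$ is therefore at least $K\sigma-1-o(1)$. Let $\eta\to0$ and then $\varepsilon\to0$. ∎

### B. The excess needed for small regret

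Above, the controller can escape by losing less than $1/N$ once per episode. We now use a counter to raise this loss to a constant, and share nodes so that it is incurred order $M$ times per episode. The adversary repeatedly removes the controller's current position, an idea familiar from lower bounds for task systems [14].

**Parameters.** Fix positive integers $B\ge2$, $m$, $n$, $q$, $P$ with $B^m\ge N\ge30q$. Set
$$\varepsilon=\frac1{6B},\qquad K=\left\lfloor\frac{N-1}{q}\right\rfloor-2,\qquad s_g=(g-1)(K+2).$$
Then $K\ge0.9N/q\ge27$ and $s_q+K\le N-3$.

There are $P$ *lanes* and $q$ *modules*. Each module gives each lane a color $(j,i)\in\{0,1\}\times\{1,\dots,m\}$. We require:

**(C)** After any set of fewer than $n$ lanes is removed, at least $3n-2$ modules still have a lane of every color.

Modules that lack a color at the outset are left out. We number the modules so that module 1 has every color.

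For $0\le t\le K$, let $D_1(t),\dots,D_m(t)$ be the base-$B$ digits of $\lfloor t/2\rfloor$, least significant first. Let $\nu(t)$ be the position of the lowest nonzero digit, or $m$ if there is none. Passing from $t-2$ to $t$ raises digit $\nu(t)$ by one and leaves the higher digits unchanged.

**Nodes.** A lane is one node, present from time $1$. Module $g$, with start time $s=s_g$, has:

- a *hub* $o$ at times $1,\dots,s+K$;
- *carriers* $a_m^0$ from time $s+1$, $a_m^1$ from time $1$, and $a_i^j$ for $i<m$ from time $s+N-1+j$;
- an *exit* $e$ from time $s+N-1$.

The only node at time $0$ is the hub of module 1.

**Edges.** Each row below applies when both ends are present. In rows involving $t$, we have $0\le t\le K$ and $j=t\bmod2$.

| Stage $k$ | Edge | Cost |
|---|---|---|
| any | loop at a lane | $0$ |
| $k<s$ | $o\to o$ | $0$ |
| $k<s$ | $o\to$ any lane | $k\eta$ |
| $k\ge s$ | $o\to o$ and $e\to e$ | $\frac12+k\eta$ |
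| $s+t$ (*entry* $t$) | $o\to a_m^j$ | $0$ |
| $s+t$ | $o\to$ lane of color $(j,i)$ | $\varepsilon D_i(t)+k\eta$ |
| $s+t+N-2$ (*update* $t$) | $a^j_{\max\{i,\nu(t)\}}\to a_i^j$ and $a^j_{\nu(t)}\to e$ | $0$ |
| $s+t+N-2$ | lane of color $(j,i)\to a_i^j$ (a *rebate*) | $-\varepsilon D_i(t)-N\eta$ |
| not an update of parity $j$ | $a_i^j\to a_i^j$ | $0$ |

Every other edge, except the tolls below, is a *jump*. A jump costs $4+k\eta$ if $k<N-2$, and $5$ otherwise.

**The adversary.** A lane or module is *removed* at time $k$ by omitting it from time $k+N$ onward. All its nodes, including the earlier ones, are then *dead*. Other nodes are *live*. The *current* module is the live module of least index. In it, the guide follows $a_m^0$ until update $0$ and then follows $e$.

Let $s$ be the start time of the current module. An *event* occurs at time $k$ if the controller is not at the current hub, or if $k=s+K$. The event is *late* if $k>s$, and *early* otherwise. Let $v$ be the least cost of a jump-free path from the controller to the guide's node at time $k+N-1$, with $v=\infty$ if there is none.

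At an event, the adversary removes the current module, the lane or module holding the controller, and every module that has lost a color. At stage $k+N-1$, the guide moves to $a_m^0$ of the new current module along a *toll* edge of cost
$$\theta=4+(k+1)\eta-\begin{cases}\min\{v,1\}&\text{at a late event},\\ \min\{v,4\}&\text{at an early event}.\end{cases}\tag{3}$$

Time is divided into *rounds*. A round ends with the first jump that the controller makes after an event in that round. At the first event of round $n$, the adversary instead closes the episode. Stage $k+N-1$ then leads to a single node, at cost $0$ from the guide and $5$ from elsewhere.

All events occur by time $N-3$, so an episode has at most $2N$ stages. Module $g$ is gone after time $s_g+K+N-1$, so only one module at a time has carriers with $i<m$. Hence there are at most
$$P+3q+2(m-1)\tag{4}$$
nodes at any time. The following facts hold for small $\eta$.

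**(F1)** Only rebates have negative cost, and each costs at least $-1/6$. They occur at stages $k\ge N-2$, when no hub remains, so any two on a path are separated by a jump. Every path therefore costs at least $-1/6$. It costs at least $11/3$ if it contains a jump, and at least $14/3$ if that jump costs $5$.

**(F2)** Every node other than a hub ends a zero-cost path that starts at time $1$. It can therefore be reached from any node at an earlier time $k\le N-3$ at cost at most $4+k\eta$.

**(F3)** Tolls are positive, and late tolls are at least $3$. A jump-free path that enters a module by a rebate can leave it only by a late toll, because no such path reaches the guide by time $s+N-1$.

**(F4)** A module that survives an event at time $k$ has $s\ge k+2$, so its updates begin at stage $k+N$ or later. Apart from jumps, the only edges from dead to live nodes are thus hub-to-lane edges and the most recent toll.

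**Lemma 2 (Possible moves).** *The following hold until the episode is closed.*

*(a) In a cheapest $N$-edge path from the controller's node, only the first edge can be a jump, and such a jump lands on a live node.*

*(b) Immediately after an event, the controller either jumps or moves from a hub to a lane.*

*Proof.* (a) Let the path start at time $k$. By (F2) it costs at most $4+k\eta$, so by (F1) it has no jump of cost $5$. A jump at a stage $k'$ with $k<k'<N-2$ would make the prefix up to time $N-2$ cost at least $4+k'\eta$, contradicting (F2).

Suppose the first edge jumps to a dead node. The endpoint is live, so there is a first live node $y$ after the jump. By (F4), $y$ is not a hub and is entered by an edge of positive cost. The whole segment from the landing node to $y$ has positive cost, because any rebate in it is followed by a late toll. The prefix up to $y$ then contradicts (F2).

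(b) The controller's node is dead. Suppose its path is jump-free. If the first live node were entered by the new toll, the prefix would cost at least $v+\theta>4+k\eta$, contradicting (F2). So that node is a lane entered from a hub, and the path starts at this hub. Either the hub is at its last time, or it belongs to a later module, whose start time exceeds $k$. In the first case the path leaves at once. In the second, entering the lane at once is strictly cheaper than entering it later. ∎

By Lemma 2(b), a round has at most two events. It removes at most one lane, and at most three modules for reasons other than color. By induction, (C) guarantees a live module whenever the adversary needs one.

**Lemma 3 (Leaving the hub is unsafe).** *At an early event, $v\ge1$. At a late event, let $c$ be the cost of the controller's last move. Then*
$$c+\min\{v,1\}\ge\tfrac12-o(1),$$
*and the bound improves to $\frac12+\varepsilon-o(1)$ if the controller has left the current hub.*

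*Proof.* *Early events.* By Lemma 2, the controller is in a lane or a live module, and it is not at the current hub. No rebate into the current module reaches the guide by time $s+N-1$. A jump-free path to the guide must therefore arrive by a toll from a dead module. Its first entry into a dead module is a rebate, so it pays a late toll by (F3). Hence $v\ge3-1/6$.

*Late events.* Write $k=s+t+1$ and $j=t\bmod2$. The controller was at the current hub at time $s+t$, and the last stage of its window was update $t+1$.

We first show that it did not move to $a_m^j$. A cheapest path beginning with that move is jump-free by Lemma 2(a), so it ends at some $a_i^j$ or at $e$.

- If it ends at $a_i^j$, it costs $0$. Entering a live lane of color $(j,i)$ and taking the rebate at update $t$ reaches the same endpoint at cost $(s+t-N)\eta<0$.
- If it ends at $e$, its last edge is a loop, because update $t+1$ has the other parity. It is strictly cheaper to loop at the hub now, enter $a_m^{1-j}$, and follow zero-cost edges to $e$ through update $t+1$.

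Both cases are contradictions.

The claimed bounds are immediate if the last move was a jump or if $v\ge1$. Otherwise, join that move to a path attaining $v$. By (F3), the result meets no other module. It leaves the hub at an entry $t_1\ge t$ and reaches $e$ at an update $t_2\le t+1$ of the same parity. Thus $t_2\le t_1$, and the path has $1+t_1-t_2$ loops at $o$ or $e$.

If $t_2<t_1$, it costs at least $3/2-1/6$. If $t_2=t_1$ and it uses no lane, it costs at least $1/2$. In that case the controller stayed at the hub, since the move to $a_m^j$ was excluded.

It remains to treat $t_2=t_1$ when the path uses a lane. Let $i$ be the second component of the lane's color, and let the rebate be taken at update $t_0<t_1$. The carrier index starts at $i$ and never increases. A carrier has a non-jump edge at an update of its parity only if $\nu$ is at most its index. It can move to a lower index or to $e$ only if $\nu$ equals its index. Hence all updates of this parity in $(t_0,t_1]$ have $\nu\le i$, and at least one has $\nu=i$. It follows that $D_i(t_1)\ge D_i(t_0)+1$. The entry and the rebate together cost at least $\varepsilon-o(1)$, and the loop costs at least $1/2$. ∎

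**Theorem 2 (Excess needed for small regret).** *Every terminal design satisfies the following.*

*(a) If $42\lceil\log_2N\rceil^2\le M\le N/9$, then*
$$324\,r+3168\,\frac NM\,d\ge1.$$
*In particular, $d\le M/(6400N)$ implies $r\ge1/650$.*

*(b) If $m\ge1$ is an integer, $M\ge4m+1$ and $N\ge30$, then*
$$54\,r+72\lceil N^{1/m}\rceil N\,d\ge1.$$

*Proof.* *Excess of a round.* Assign to each round the controller's moves in it, its tolls, and the guide's cost in the module that is current at its first event. A second event is early, so the module current at that event costs the guide nothing. All costs are thereby assigned.

From the first event onward, the controller's cost in the round exceeds the tolls by at least $\min\{v,1\}-o(1)$. In the last round this follows from (F1) and the closing costs. In any other round with one event, it follows from (3), because the jump costs at least $4$.

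In a round with two events, let $c'\ge0$ be the cost of the move into a lane, and let $v'$ be the value of $v$ at the second event. A jump-free path from that lane to the guide must end with the first toll, so $c'+v'\ge v+\theta\ge4$. The second toll is therefore at most $c'+o(1)$, and the same bound follows.

Suppose the first event is early. The guide pays nothing in the current module, so by Lemma 3 the round has excess at least $1-o(1)$. Suppose instead that it is late, at time $s+t+1$. The controller has paid at least $t/2+c$, and the guide pays $(t+1)/2+o(1)$. By Lemma 3, every round thus has one of two outcomes:

- its excess is at least $\varepsilon-o(1)$;
- its excess is at least $-o(1)$, and the controller stayed at the hub for $K$ steps, paying at least $K/2$.

*Regret of an episode.* By (F2), the optimal cost is at most $4$. If $n'\ge1$ rounds have the second outcome, (F1) bounds the regret below by $n'K/2-4-1/6\ge n'K/4$.

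All costs lie in $[-1/6,5]$, so we divide them by $6$. Concatenating episodes and letting $\eta\to0$ gives
$$\frac{24R_T}{K}+36BE_T\ge n\left\lfloor\frac T{2N}\right\rfloor.$$
Since $K\ge0.9N/q$, we obtain
$$54\,\frac qn\,r+72B\,\frac Nn\,d\ge1.\tag{5}$$

*Choice of parameters.* For (b), take $n=q=1$, $B=\lceil N^{1/m}\rceil$, and $P=2m$ lanes with distinct colors. Then (C) holds and (4) equals $4m+1$.

For (a), take $B=2$, $m=\lceil\log_2N\rceil$, $n=\lfloor M/21\rfloor$, $P=2n$ and $q=6n$. The hypotheses give $N\ge30q$, $n\ge M/22$ and $n\ge2m^2\ge2m\ln(16m)$. Also, (4) is at most $21n\le M$.

Choose all colors independently and uniformly. On a fixed set of at least $n$ lanes, a module lacks a color with probability at most $2m\exp(-n/(2m))\le1/8$. The probability that at least $3n$ modules lack a color is at most $2^{6n}8^{-3n}=2^{-3n}$. There are only $2^{2n}$ sets of lanes, so some coloring satisfies (C). Now apply (5). ∎

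### C. Attainable bounds

To see that the order $M/N$ is sharp, define the arrival cost by
$$A_0=0,\qquad A_{k+1}(u)=\min_x\{A_k(x)+\ell_k(x,u)\}.$$
This is a time-varying form of the required supply of Willems [15]. Correcting the terminal cost by a storage term appears in [16]. The counting of monotone value updates below follows an idea from real-time search [17].

**Proposition 1.** *The terminal design $V_k=-A_{k+N}$ satisfies $E_T\le R_T\le2MT/N+2M+3$. Hence $d\le r\le2M/N$.*

*Proof.* Each $A_k$ has oscillation at most $1$. The rotated cost
$$\tilde\ell_k(x,u)=\ell_k(x,u)+A_k(x)-A_{k+1}(u)$$
therefore lies in $[0,2]$, and for each $u$ it vanishes at some $x$. The design minimizes the sum of $N$ rotated costs with a free endpoint.

Let $G_{s,t}(x)$ be the least rotated cost from $x$ at time $s$ to time $t\ge s$. It is nondecreasing in $t$. It is at most $2$, since one edge leads onto a path of zero rotated cost. Set $\delta_{s,t}=\max_x(G_{s,t+1}-G_{s,t})(x)$. Then $\sum_{t\ge s}\delta_{s,t}\le2M$. Dynamic programming gives $\delta_{s,t}\le\delta_{s+1,t}$ for $s<t$, and
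$$\tilde\ell_k(x(k),u(k))\le G_{k,k+N}(x(k))-G_{k+1,k+N+1}(x(k+1))+\delta_{k+1,k+N}.$$
The last term is at most $\frac1N\sum_{s=k+1}^{k+N}\delta_{s,k+N}$. Summing over $k<T$ bounds the rotated closed-loop cost by $2+2M(T+N)/N$. Undoing the rotation adds $A_T(x(T))\le\min A_T+1\le J_*+1$. ∎

The next controller uses the multi-step idea of [9], [11]. It is not a terminal design.

**Proposition 2.** *At times $0,N,2N,\dots$, solve (1) with the constraint $y_N=0$ and apply all $N$ inputs. Then $E_T=0$ and $R_T\le2\lceil T/N\rceil$.*

*Proof.* In each block the controller takes a cheapest path from $0$ to $0$. The policy supplies one such path. Another is obtained from an optimal trajectory by changing the first and last edges of the block, which adds at most $2$. ∎

## IV. Numerical Example

We evaluate the bounds for the four-state system at the horizon $N=48$ and duration $T=1152$ used in [1]. These are worst-case values and do not describe the battery system of that paper. No controller can have regret above $1152$.

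| Controller | Excess $E_T$ | Regret $R_T$ |
|---|---|---|
| Any terminal design with no excess, including PG-MPC with $\tau=0$ or $\rho\ge L$ | $0$ | $\ge1103$ |
| Terminal design of Proposition 1 | $\le203$ | $\le203$ |
| Multi-step controller of Proposition 2 | $0$ | $\le48$ |

## V. Conclusion

For undiscounted costs that vary arbitrarily beyond the forecast, deterministic terminal ingredients cannot add a nontrivial average regret bound to the zero-excess guarantee of PG-MPC, even on four states. In the range of Theorem 2(a), the attainable regret drops from a constant to $O(M/N)$ as the tolerated excess crosses order $M/N$.

The lower bounds use exact minimization and small cost differences. They do not cover randomized rules, modified stage costs, or controllers that retain a nearly optimal warm start. For linear programs we have treated only the guarantee $E_T=0$. For fixed $M$, the exact exponent of the threshold remains open.
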